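# The Inscribed Radius of a Resonant Gyroscopic Impulse Response: a Shortest-Lobe Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical undamped oscillators with gyroscopic coupling exchange energy after one of them receives an impulse. When the modal frequencies are in a coprime ratio $\tau:\sigma$ with $\tau>\sigma$, the least energy of that oscillator is measured by the inscribed radius of a Lissajous curve. For $\tau-\sigma\not\equiv2\pmod 4$, the main theorem of Juchem and Loccufier locates this minimum at a turning point in an envelope-minimising lobe.

We give a short proof that needs no approximation. An angular-momentum identity shows that every local energy minimum is a turning point, and the triangle inequality shows that the lowest turning points lie in the shortest lobes.

This proves the first and third assertions of the theorem in a sharper form. The second, on monotonicity in every envelope-minimising lobe, is true as printed only when $\tau-\sigma=1$. We determine exactly the lobes in which it holds, and they include all lobes that carry the global minimum.

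## I. Introduction

Skew-symmetric velocity couplings do no work, which makes them a standard design freedom in energy-based control [1], [2]. When such a coupling connects a host oscillator to an absorber, one wants to know how much of the host's energy can be removed.

Juchem and Loccufier [3] study this question for a conservative system with two degrees of freedom and an impulse applied to the host. At a resonance $\tau:\sigma$, they cut the host's phase curve into lobes at the zeros of the displacement. A lobe is envelope-minimising if the slow beat envelope reaches its least modulus there. For $\tau-\sigma\not\equiv2\pmod4$, their main result [3, Theorem 2] asserts that:

1. the least host energy is attained in an envelope-minimising lobe;
2. in every such lobe, the energy strictly decreases up to the turning point and strictly increases after it, so that the turning point is the unique minimiser on the lobe;
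3. the inscribed radius is the least modulus of the displacement at a turning point.

Their argument, the only earlier one we know, combines a Rayleigh–Ritz bound for a phase-dependent quadratic form with order-of-magnitude estimates inside a lobe.

This paper replaces those steps by a second-derivative test and a comparison of distances. **Assertion 2 is false as printed**, so it has to be corrected: it holds in an envelope-minimising lobe exactly when the lobe has phase length at most $\pi/(\tau+\sigma)$. Assertions 1 and 3 are proved for every pair covered by [3, Theorem 2]. All three hold word for word when "envelope-minimising" is replaced by "shortest".

The setting, the product form of the displacement and the decomposition into lobes come from [3]. The rotating-frame solution and its angular momentum are classical for the Foucault pendulum [4, §39]. Studying extrema through an energy whose derivative factorises is in the spirit of Sonin's method [5, §7.31]. Related work treats the same coupling with damping and antidamping [6], and the location of the maximum modulus of a trigonometric trinomial [7]. No result from these sources is assumed below.

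For the resonant impulse response, the paper provides: (i) a brief proof of the degeneracy criterion [3, Theorem 1]; (ii) a short proof of the main theorem, with the exact range of assertion 2; and (iii) in the non-degenerate case, all global minimisers and a one-variable formula for the inscribed radius.

## II. Model and Resonant Pairs

### A. Impulse response

Let $n>0$ and $\dot q_0\neq0$, and consider

$$\ddot q+n\dot z+q=0,\qquad \ddot z-n\dot q+z=0,\qquad (q,\dot q,z,\dot z)(0)=(0,\dot q_0,0,0).\tag{1}$$

The sum $q^2+\dot q^2+z^2+\dot z^2$ is constant, so the state never vanishes. The substitution $q+\mathrm iz=y\,e^{\mathrm int/2}$ turns (1) into $\ddot y+(1+n^2/4)y=0$. With $A=\sqrt{n^2+4}$ and $\rho_0=\dot q_0/A$, it follows that

$$q=2\rho_0\sin\alpha\cos\beta,\qquad z=2\rho_0\sin\alpha\sin\beta,\qquad \alpha=\frac{At}2,\quad\beta=\frac{nt}2.\tag{2}$$

The point $(q,z)$ thus moves on a line that rotates at the rate $n/2$, and its angular momentum is

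$$q\dot z-z\dot q=\frac n2\,(q^2+z^2).\tag{3}$$

### B. Resonant pairs

The modal frequencies $(A\pm n)/2$ have product $1$. Coprime integers $\tau>\sigma\ge1$ form a *resonant pair* if the ratio of these frequencies is $\tau/\sigma$. Fix such a pair and put

$$a=\tau+\sigma,\qquad\delta=\tau-\sigma,\qquad\theta=t/\sqrt{\tau\sigma}.$$

Then $A=a/\sqrt{\tau\sigma}$ and $n=\delta/\sqrt{\tau\sigma}$, so

$$\alpha=\frac{a\theta}2,\qquad\beta=\frac{\delta\theta}2,\qquad q=\rho_0(\sin\tau\theta+\sin\sigma\theta).$$

We regard all quantities as functions of $\theta\in\mathbb R$. A dot still denotes $d/dt$, a positive multiple of $d/d\theta$. The squared radius $R=r^2=q^2+\dot q^2$ is $2\pi$-periodic and equals twice the host energy. The *inscribed radius* is $r_{res}=\min r$.

## III. Subsystem Projection: Lobes and Their Minima

### A. Nodes and critical points

The zeros of $\sin\alpha$ and of $\cos\beta$ are the *fast nodes* and the *slow nodes*,

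$$F=\frac{2\pi}{a}\,\mathbb Z,\qquad S=\frac\pi\delta\,(2\mathbb Z+1).$$

Let $d_F(\theta)$ and $d_S(\theta)$ be the distances from $\theta$ to these sets. Then (2) gives

$$|q|=2|\rho_0|\,\sin\frac{a\,d_F}{2}\,\sin\frac{\delta\,d_S}{2},\tag{4}$$

where both angles lie in $[0,\pi/2]$.

**Proposition 1** (Node gap). *The least distance between $F$ and $S$ is*

$$L=\frac{\kappa\pi}{a\delta},\qquad\kappa=\begin{cases}1,&\delta\text{ odd},\\0,&\delta\equiv2\pmod4,\\2,&\delta\equiv0\pmod4.\end{cases}$$

*Proof.* In units of $\pi/(a\delta)$, the differences between fast and slow nodes are the integers $2k\delta-(2m+1)a$. They form the set $2g\mathbb Z-a$, where $g=\gcd(a,\delta)$ divides $\gcd(2\tau,2\sigma)=2$. If $\delta$ is odd, then $g=1$ and $a$ is odd. If $\delta$ is even, then $g=2$ and $\sigma$ is odd, so $a=\delta+2\sigma\equiv\delta+2\pmod4$. In each case the least modulus in the set is $\kappa$. ∎

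**Proposition 2** (Critical points). *The critical points of $R$ are the zeros of $\dot q\dot z$. Moreover, $\ddot R>0$ where $\dot q=0$, and $\ddot R<0$ where $\dot z=0$.*

*Proof.* By (1),

$$\dot R=2\dot q\,(q+\ddot q)=-2n\,\dot q\dot z.\tag{5}$$

Differentiating once more and using (1) and (3), we obtain

$$\begin{aligned}\dot q=0:&\qquad\ddot R=2n\dot z\,(n\dot z+q)=n^2(2\dot z^2+q^2+z^2),\\ \dot z=0:&\qquad\ddot R=-2n\dot q\,(n\dot q-z)=-n^2(2\dot q^2+q^2+z^2).\end{aligned}$$

Neither expression is zero, because the state never vanishes. ∎

### B. The inscribed circle

We first recover the degeneracy criterion of [3].

**Theorem 1** (Degenerate case). *For a resonant pair, $r_{res}=0$ if and only if $\delta\equiv2\pmod4$. In that case $R(\pi/2)=0$.*

*Proof.* The zeros of $R$ are the multiple zeros of $q$. Since $\sin\alpha$ and $\cos\beta$ have only simple zeros, these are the points of $F\cap S$, and Proposition 1 applies. If $\delta\equiv2\pmod 4$, then $a/4$ is an integer and $\delta/2$ is odd, so $\pi/2\in F\cap S$. ∎

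From now on, suppose $\delta\not\equiv2\pmod4$, so that $L>0$. The *lobes* are the intervals $I_i=[\theta_i,\theta_{i+1}]$ between consecutive zeros of $q$. As in [3], a lobe is *envelope-minimising* if $\min_{I_i}|\cos\beta|$ is least among all lobes. This least value is zero, so the condition says that one endpoint is a slow node.

**Theorem 2** (Main theorem). *Let $(\tau,\sigma)$ be a resonant pair with $\delta\not\equiv2\pmod4$. Each lobe $I_i$ contains exactly one zero $\theta_{c,i}$ of $\dot q$, its turning point, and the following hold.*

1. *The global minimisers of $r$ are exactly the turning points of the shortest lobes. These lobes are envelope-minimising and have length $L\le\pi/a$.*

2. *In an envelope-minimising lobe $I_i$, the function $R$ is strictly decreasing on $[\theta_i,\theta_{c,i}]$ and strictly increasing on $[\theta_{c,i},\theta_{i+1}]$ if and only if $I_i$ has length at most $\pi/a$. In that case $\theta_{c,i}$ is the unique minimiser of $R$ on $I_i$.*

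3. *With $\varphi(s)=2|\rho_0|\sin\frac{as}2\sin\frac{\delta(L-s)}2$,*

$$r_{res}=\min_i r(\theta_{c,i})=\min_i|q(\theta_{c,i})|=\max_{0\le s\le L}\varphi(s).\tag{6}$$

*Proof.* *1) Reduction to turning points:* Inside a lobe, $\log|q|$ is strictly concave, because $\log|\sin\alpha|$ and $\log|\cos\beta|$ are. It tends to $-\infty$ at both endpoints, where $\dot q\ne0$ by Theorem 1. Hence $\dot q$ has exactly one zero in the lobe, and

$$r(\theta_{c,i})=|q(\theta_{c,i})|=\max_{I_i}|q|.$$

Call this number the *height* of the lobe. By Proposition 2, every minimiser of $R$ on $\mathbb R$ is a turning point. So $r_{res}$ is the least height, which gives the first two equalities in (6).

*2) The shortest lobes are the lowest:* Slow nodes are spaced more widely than fast nodes, so every lobe has a fast endpoint. A lobe with two fast endpoints has length $2\pi/a$. Any other lobe has length at least $L$, and a closest pair of fast and slow nodes bounds a lobe of length $L$. Also $L\le\pi/a$, since every point is within $\pi/a$ of $F$. The shortest lobes therefore have length $L$ and are envelope-minimising.

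Take any lobe, with fast endpoint $e$. For $0<s<L$, let $p$ be its point at distance $s$ from $e$. Then $d_F(p)=s$, and the triangle inequality gives

$$d_S(p)\ge d_S(e)-s\ge L-s.$$

By (4),

$$|q(p)|\ge\varphi(s).\tag{7}$$

Equality holds exactly when a slow node lies at distance $L$ from $e$ on the same side as $p$, that is, when the lobe has length $L$. The function $\varphi$ attains its maximum inside $]0,L[$. Thus a shortest lobe has height $\max\varphi$, and every other lobe is strictly higher. This proves assertions 1 and 3.

*3) Monotonicity:* Let a lobe have fast endpoint $e$, slow endpoint $\nu$ and length $\ell$. Suppose $\ell\le\pi/a$. At distance $s\in\,]0,\ell[$ from $e$, (2) gives

$$|z|=2|\rho_0|\,\sin\frac{as}2\,\cos\frac{\delta(\ell-s)}2.$$

Both angles lie in $]0,\pi/2[$, so both factors are positive and have positive derivative in $s$. Hence $\dot z\ne0$ inside the lobe. By Proposition 2, the turning point is the only interior critical point of $R$, and $\ddot R>0$ there. The stated monotonicity and uniqueness follow.

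Otherwise $\pi/a<\ell<2\pi/a$, so $\sin a\ell<0$. At $\nu$ we have $\dot q=-n\rho_0\sin\alpha\sin\beta$ and $\dot z=A\rho_0\cos\alpha\sin\beta$, and (5) becomes

$$\dot R(\nu)=n^2A\rho_0^2\,\sin a\nu.$$

This is negative if $\nu=e+\ell$ is the right endpoint, and positive if $\nu=e-\ell$ is the left endpoint. In both cases the stated monotonicity fails. ∎

**Remark 1** (The length condition is needed). The two lobes that meet at a slow node have total length $2\pi/a$, so at least one of them has the monotonicity property. All envelope-minimising lobes have it if and only if $L=\pi/a$. By Proposition 1, this means $\delta=1$.

The uniqueness claim in [3, Theorem 2] can fail as well. Take $(\tau,\sigma)=(4,1)$ and $\rho_0=1$, so that

$$q=\sin4\theta+\sin\theta,\qquad\dot q=2\cos4\theta+\tfrac12\cos\theta.$$

The lobe $[0,\pi/3]$ is envelope-minimising, and its height is at least $q(\pi/8)>1$. However, $r(\pi/3)=3/4$, so its turning point does not minimise $r$ on the lobe.

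## IV. Consequences for Controller Design

The design problems in [3] involve the depth of the energy minimum and the first time $T_{\min}>0$ at which it is reached. For $\delta\not\equiv2\pmod4$, Theorem 2 gives both.

**Depth.** Taking $s=L/2$ in (6) gives a lower bound. The inequalities $\sin x\le x$ and $s(L-s)\le L^2/4$ give an upper bound:

$$2|\rho_0|\,\sin\frac{\kappa\pi}{4a}\,\sin\frac{\kappa\pi}{4\delta}\;\le\;r_{res}\;\le\;\frac{\kappa^2\pi^2|\rho_0|}{8a\delta}.\tag{8}$$

**Time.** The slow node $(2m+1)\pi/\delta$ bounds a shortest lobe exactly when $(2m+1)a\equiv\pm\kappa\pmod{2\delta}$. For the least such $m\ge0$, assertion 1 and $t=\sqrt{\tau\sigma}\,\theta$ give

$$\Big|\,T_{\min}-\frac{(2m+1)\pi}{n}\Big|<\frac{\kappa\pi}{an}.\tag{9}$$

## V. Examples

### A. Case A – Minimum at the first slow node

For the containment design $(6,5)$ of [3], with $\dot q_0=1$, we have $a=11$, $\delta=\kappa=1$ and $\rho_0=\sqrt{30}/11$. Then (8) gives $0.0502\le r_{res}\le0.0559$, in agreement with the value $0.05075$ computed there. Here $m=0$, so $T_{\min}$ is within $\pi/(11n)$ of $\pi/n$.

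### B. Case B – Minimum at a later slow node

For $(29,24)$ we have $a=53$, $\delta=5$ and $\kappa=1$. Since $53\equiv3$ and $3\cdot53\equiv-1\pmod{10}$, we find $m=1$. By (9), $T_{\min}$ is within $\pi/(53n)$ of $3\pi/n$. The estimate $T_{\min}\approx\pi/n$ used in [3] therefore needs the factor $2m+1$ in general.

## VI. Conclusions

For the resonant impulse response with $\tau-\sigma\not\equiv2\pmod4$, the inscribed radius is the height of a shortest lobe. The proof rests on the sign of $\ddot R$ at critical points and on the comparison (7). It establishes assertions 1 and 3 of the theorem of Juchem and Loccufier in full. Assertion 2 holds in exactly those envelope-minimising lobes whose length is at most $\pi/(\tau+\sigma)$, and these contain every global minimiser.
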